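# Condensation in Online Linear Regression using Burg Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online regression with Burg entropy and LogDet regularization when the labels carry multiplicative noise, and ask where that noise ends up in the learned model. In the matrix case, with rank-one Gaussian inputs in high dimension, we determine the limiting regret and spectrum exactly and find a sharp transition. Up to an explicit time $t_c$, the bulk of the spectrum absorbs noise at no leading-order cost. Afterwards, a fraction $1-\sqrt{t_c/t}$ of its trace condenses onto a vanishing fraction of the directions, and the regret acquires a term given by the free energy of the spherical spin glass. The vector algorithm pays no such term. In online metric learning, the best learning rate can lie beyond the transition, so that tuning produces a spurious low-rank component even when the target is a multiple of the identity.

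## 1 Introduction

In online regression over positive definite matrices, the learner holds an $N\times N$ matrix $W_t$. At trial $t=0,1,\dots$ it sees a vector $z_t$, predicts $\hat y_t=z_t^TW_tz_t$, and pays $(\hat y_t-y_t)^2$ when the label arrives. Jain, Kulis and Dhillon [10] regularize with the LogDet divergence, which gives the update

$$W_0=I/N,\qquad W_{t+1}^{-1}=W_t^{-1}+2\eta(\hat y_t-y_t)z_tz_t^T. \tag{1}$$

They also give a vector version based on the Burg entropy, and report that it copes well with multiplicative label noise. Their experiments concern only the vector version. We ask what the same kind of noise does to the matrix.

Let the $z_t$ be independent standard Gaussian vectors. For a target $U\succeq0$, let

$$y_t^*=z_t^TUz_t,\qquad y_t=(1+\xi_t)y_t^*.$$

The $\xi_t$ are i.i.d. and independent of the instances, with a fixed law on $[-1,1]$ of mean zero and variance $\nu^2>0$. Write $\mathbb E_t$ for expectation given the trials before $t$. The regret against the target is

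$$R_t=\sum_{s<t}\mathcal E_s,\qquad \mathcal E_s=\mathbb E_s(\hat y_s-y_s^*)^2 .$$

Our answer is simplest for $U=\gamma I/N$. Suppose that $N\eta\to\infty$ and $\eta\le(\log N)^{-13}$. There is a critical time $t_c\sim N/(4\eta^2\nu^2\gamma^4)$ such that, at $t=\tau t_c$,

$$\frac{2\eta}{N}R_t\to\gamma-1-\log\gamma+\psi(\tau),\qquad
\psi(\tau)=\begin{cases}0,&\tau\le1,\\[2pt] \frac\tau2-2\sqrt\tau+\frac12\log\tau+\frac32,&\tau\ge1,\end{cases} \tag{2}$$

in probability. For fixed $\tau\in(0,1)$, every eigenvalue of $W_t$ is $O(1/N)$. For $\tau>1$, a fraction $1-\tau^{-1/2}$ of the trace lies on $o(N)$ directions. This part has effective rank $\Theta(1/\eta)$ in a time-averaged sense. Thus a regularizer that penalizes low rank produces a nearly low-rank component out of noise alone.

The mechanism is as follows. Noise accumulates in $W_t^{-1}$ as a Wigner matrix, and the algorithm shifts this matrix by a multiple of $I$ to keep $\operatorname{tr}W_t$ correct. Since $1/x$ is integrable against a square-root edge, a wide semicircle cannot supply enough trace at any shift. A few eigenvalues must supply the rest. Kosterlitz, Thouless and Jones [12] found this mechanism in the spherical spin glass, and the variational problem of Section 3.2 is theirs. Our work is to show that the adaptive recursion (1) solves it.

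Earlier analyses of LogDet regression give worst-case upper bounds [7, 10, 11]. The usual telescoping argument starts from an exact identity (see [2]) and discards the final divergence. In the example above, this yields $\tau/2$ in place of $\psi(\tau)$. We compute the discarded term. Exact high-dimensional dynamics are known for other methods, including stochastic gradient descent on diagonal networks [9] and gradient flow on wide quadratic networks [13]. Noise is also known to lower the rank in factorized models, where low-rank sets are invariant under the dynamics [6, 15]. To our knowledge, neither an exact regret curve nor a transition was known for (1).

Section 2 treats the vector case. Section 3 proves the main results, for targets that may also have a low-rank part. Section 4 applies them to metric learning.

## 2 The Vector Case

Throughout, $N\to\infty$ and $\ell=\log N$. We assume $\eta\le\ell^{-13}$, a horizon $T\le N^4$, and $\operatorname{tr}U\le K$ for a constant $K\ge1$. We write $\langle X,Y\rangle=\operatorname{tr}(XY)$, use $\|\cdot\|$ for the operator norm, and put

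$$\Delta_t=W_t-U,\qquad \delta_t=\operatorname{tr}\Delta_t,\qquad d_t=\hat y_t-y_t^*,\qquad e_t=\hat y_t-y_t .$$

For each fixed $p$, the $L^p$ norm of a quadratic polynomial in a Gaussian vector is at most a constant times its $L^2$ norm. We also use the standard facts

$$\mathbb E[(z^TQz)zz^T]=(\operatorname{tr}Q)I+2Q,\qquad \Pr(z^TQz>x\operatorname{tr}Q)\le\sqrt2e^{-x/4}, \tag{3}$$

for symmetric $Q$ and for $Q\succeq0$ respectively. In particular, $\mathcal E_t=\delta_t^2+2\|\Delta_t\|_F^2$.

In the vector case, $U=\operatorname{diag}(u)$ and $W_t=\operatorname{diag}(w_t)$, and the instance has coordinates $x_t^i=(z_t^i)^2$.

> **Algorithm 1** (Burg gradient [10], constant rate). Start from $w_0^i=1/N$. Predict $\hat y_t=w_t\cdot x_t$. Update by $1/w_{t+1}^i=1/w_t^i+2\eta e_tx_t^i$.

We first show that both updates are well defined. Call trial $t$ *regular* if $\operatorname{tr}W_t\le6K$, $\|z_t\|_2^2\le2N$, and $z_t^TQz_t\le\ell^2\operatorname{tr}Q$ for $Q=U,W_t,W_t^2$. The *guarded* algorithm updates only on regular trials.

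**Lemma 1.** *For Algorithm 1 and for update (1), the guarded iterates satisfy $W_t\succ0$ and $\operatorname{tr}W_t\le7K$. With probability $1-o(1)$, every trial $t<T$ is regular.*

*Proof.* Put $\rho_t=\operatorname{tr}W_t$ and $q=\operatorname{tr}W_t^2$. On a regular trial, $e_t$ and $\hat y_t$ are $O(\ell^2)$. The Sherman–Morrison formula, applied coordinatewise for Algorithm 1, gives $W_{t+1}\succ0$ and

$$\rho_{t+1}-\rho_t=-2\eta e_t\,z_t^TW_t^2z_t\,(1+O(\eta\ell^4))=O(\eta\ell^4q)=o(1).$$

This proves the first claim.

While $\rho_t\le6K$, a trial is irregular with conditional probability $O(e^{-\ell^2/4})$. If $4K\le\rho_t\le6K$, then $\delta_t\ge3K$ and $\langle\Delta_t,W_t^2\rangle\ge-Kq$. By (3) and Cauchy–Schwarz,

$$\mathbb E_t[\rho_{t+1}-\rho_t]=-2\eta\big(\delta_tq+2\langle\Delta_t,W_t^2\rangle\big)+o(\eta q)\le-\eta q.$$

In this range, therefore,

$$\mathbb E_te^{\ell^2(\rho_{t+1}-\rho_t)}\le1-\eta\ell^2q+O(\eta^2\ell^{12}q^2)\le1 .$$

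If $\rho_t<4K$ then $\rho_{t+1}\le5K$, and if $\rho_t>6K$ the process never moves again. Hence $\mathbb Ee^{\ell^2\rho_T}\le(T+1)e^{5K\ell^2}$. The trace thus exceeds $6K$ by time $T$ with probability at most $(T+1)e^{-\ell^2}$. A union bound over the trials finishes the proof. □

From now on we analyze the guarded process and argue pathwise on the event that all trials are regular. On this event it equals the original process. In [10] the rate is shortened whenever this is needed to keep $W_t\prec I$. By Lemma 1, a constant change of units makes that unnecessary here.

If $p_t$ depends only on the trials up to $t$ and $\mathbb E_tp_t^2=O(1)$, Doob's inequality gives

$$\max_{t\le T}\Big|\sum_{s<t}(p_s-\mathbb E_sp_s)\Big|=O_P(\sqrt T). \tag{4}$$

For example, the realized loss of the algorithm minus that of $U$ is $R_t+O_P(\sqrt T)$.

### 2.1 Regret Bound

Let $D_{Burg}(u,w)=\sum_i\big(u^i/w^i-\log(u^i/w^i)-1\big)$. The following bound uses the standard argument and serves as our baseline.

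**Theorem 1.** *For positive $u$, Algorithm 1 satisfies*

$$R_T\le(1+O(\eta))\frac{D_{Burg}(u,w_0)}{2\eta}+O(\eta T\|u\|_2^2)+O_P(\sqrt T).$$

*Proof.* Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$,

$$\frac{D_{Burg}(u,w_{t+1})-D_{Burg}(u,w_t)}{2\eta}\le-e_td_t+2\eta e_t^2\sum_i(w_t^ix_t^i)^2 .$$

The right side has conditional mean $-\mathcal E_t+O(\eta\|w_t\|_2^2)$, and $\|w_t\|_2^2\le2\|u\|_2^2+\mathcal E_t$. Sum over $t$ and apply (4). □

For $U=\gamma I/N$, this gives $\frac{2\eta}NR_T\le\gamma-1-\log\gamma+o_P(1)$ whenever $T=o(Nt_c)$. So the term $\psi$ in (2) is absent when the vector algorithm is run on the same data.

## 3 The Matrix Case

> **Algorithm 2** (Matrix Burg gradient [10], constant rate). Start from $W_0=I/N$. Predict $\hat y_t=z_t^TW_tz_t$. Update by (1).

We allow targets with a low-rank part $L$, of rank $r$, and a diffuse part $B$. For a fixed $\gamma>0$, assume

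$$U=L+B,\quad L,B\succeq0,\quad LB=0,\quad \operatorname{tr}B=\gamma,\quad \|B\|=o(\eta),\quad r\eta\ell\to0. \tag{5}$$

It follows that $N\eta\to\infty$, $r\ell=o(N)$ and $\|B\|_F^2=o(\eta)$. The moments $\kappa_p=\mathbb E(y_t^*)^p$ are $\Theta(1)$. Define

$$t_c=\frac{N}{4\eta^2\nu^2\gamma^2\kappa_2},\qquad \tau_t=\frac t{t_c},\qquad a=\operatorname{tr}U-1-\log\gamma,\qquad b=\frac12\Big(\frac{\kappa_4}{\gamma^2\kappa_2}-1\Big).$$

Both $a$ and $b$ are nonnegative, and $b\to0$ if $L=0$.

Fix $\bar\tau>0$ and let $T=\lceil\bar\tau t_c\rceil=\Theta(N/\eta^2)$. We write $\operatorname{avg}$ for the average over $t<T$. Terms $o_P(1)$ tend to zero in probability, uniformly in $t\le T$ unless a smaller range is stated.

### 3.1 Rank-One Input

Put $A_t=\frac\gamma NW_t^{-1}$ and $\alpha=2\eta\gamma/N$. Then

$$A_0=\gamma I,\qquad A_{t+1}=A_t+\alpha e_tz_tz_t^T,\qquad \alpha T=\Theta(1/\eta),\qquad \alpha^2T=\Theta(1/N).$$

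By Lemma 1 and the size of the regular increments, the eigenvalues of $A_t$ lie in $[N^{-3},N^3]$. Our potential is

$$V(A)=\frac1\gamma\langle U,A\rangle-\frac1N\log\det A,\qquad V_t=V(A_t).$$

For invertible $U$, it equals the LogDet divergence $D_{ld}(U,W_t)$ divided by $N$, up to an additive constant. Note that $V_0=a+1$ and $V_t\ge-3\ell$.

**Lemma 2.** *With probability $1-o(1)$, $\operatorname{avg}\mathcal E_t=O(\eta\ell)$. Moreover,*

$$\frac{2\eta}NR_t=a+1-V_t+\big(b+\tfrac12\big)\tau_t+o_P(1).$$

*Proof.* By the matrix determinant lemma,

$$\frac N{2\eta}(V_{t+1}-V_t)=e_ty_t^*-\frac{\log(1+2\eta e_t\hat y_t)}{2\eta}=-e_td_t+\eta e_t^2\hat y_t^2+O(\eta^2\ell^{12}).$$

We have $\mathbb E_t[e_td_t]=\mathcal E_t$ and

$$\mathbb E_t[e_t^2\hat y_t^2]=\mathbb E_t\big[(d_t^2+\nu^2y_t^{*2})(y_t^*+d_t)^2\big]=\nu^2\kappa_4+O(\sqrt{\mathcal E_t}).$$

Summing and using (4) gives the stated identity with an additional error $O(\operatorname{avg}\sqrt{\mathcal E_t})$. This error is bounded and $V_T\ge-3\ell$, so $R_T=O(N\ell/\eta)$. That is the first claim, and it shows that the additional error is $o_P(1)$. □

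Next we separate the noise from the feedback. Let $\zeta_s=\xi_s(z_s^TLz_s+\gamma)$, and define

$$\mu_t=\gamma+\alpha\sum_{s<t}\delta_s,\qquad P_t=2\alpha\sum_{s<t}\Delta_s,\qquad S_t=-\alpha\sum_{s<t}\zeta_sz_sz_s^T.$$

The matrix $S_t$ is a sum of i.i.d. terms and does not depend on the iterates.

**Lemma 3.** *$A_t=\mu_tI+P_t+S_t+M_t$, where $\|M_t\|=o_P(1)$. Also, $\langle B,S_t\rangle=o_P(1)$.*

*Proof.* Put $h_s=e_s+\zeta_s=d_s-\xi_s(z_s^TBz_s-\gamma)$. Then $\mathbb E_sh_s^2\le\mathcal E_s+\eta$, and by (3),

$$M_t=\alpha\sum_{s<t}\big(h_sz_sz_s^T-\mathbb E_s[h_sz_sz_s^T]\big).$$

Multiply $h_s$, in both places, by the indicator that trial $s$ is regular. When all trials are regular, this changes $M_t$ by $O(\alpha TNe^{-\ell^2/8})=o(1)$.

The resulting martingale has increments of norm at most $\beta=O(\eta\ell^2)$. Its predictable quadratic variation has norm at most

$$2N\alpha^2\sum_{s<T}\max_{\|x\|_2=1}\mathbb E_s[h_s^2(x\cdot z_s)^2]=O(\operatorname{avg}\mathcal E_s+\eta).$$

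By Lemma 2, this is at most some deterministic $w=O(\eta\ell)$ with probability $1-o(1)$. The matrix Freedman inequality [14] states that the martingale reaches norm $x$, with quadratic variation at most $w$, with probability at most $2N\exp\big(-\frac{x^2/2}{w+\beta x/3}\big)$. This tends to zero for every fixed $x>0$.

Finally, (4) gives $\langle B,S_t\rangle=O_P(\alpha\sqrt T)=o_P(1)$. □

A tilde will denote compression to $\ker L$, which has dimension $n=N-r$. Let $\mathrm{sc}_\tau$ be the semicircle law on $[-2\sqrt\tau,2\sqrt\tau]$. Unless stated otherwise, we compare spectral distributions in the 1-Wasserstein distance. By Lidskii's inequality, this distance for two symmetric $n\times n$ matrices is at most $1/n$ times the trace norm of their difference.

**Lemma 4.** *$\|\tilde S_t\|=2\sqrt{\tau_t}+o_P(1)$, and the spectral distribution of $\tilde S_t$ is within $o_P(1)$ of $\mathrm{sc}_{\tau_t}$.*

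*Proof.* We use two universality theorems of Brailovskaya and van Handel [5, Section 2.2]. Let $X$ be a sum of independent, centered, self-adjoint $n\times n$ matrices of norm at most $\beta$. Let $\Gamma$ be the centered Gaussian matrix with the same covariance. Put $\sigma^2=\|\mathbb EX^2\|$ and $\sigma_*^2=\sup\mathbb E|\langle v,Xw\rangle|^2$, the supremum being over unit vectors. Then:

- The expected Hausdorff distance between the spectra of $X$ and $\Gamma$ is $O(\sigma_*\ell^{1/2}+\beta^{1/3}\sigma^{2/3}\ell^{2/3}+\beta\ell)$.
- For each smooth, compactly supported $\varphi$, we have $\|\mathbb E\varphi(X)-\mathbb E\varphi(\Gamma)\|=O(\beta\sigma^2+\beta^3\ell)$.

First take a sequence $t=t(N)$ with $\tau_t\to\tau\ge0$. Write the projection of $z_s$ onto $\ker L$ as $\|\tilde z_s\|_2\,\omega_s$. Then $\tilde S_t=\sum_{s<t}c_s\omega_s\omega_s^T$, where $c_s=-\alpha\zeta_s\|\tilde z_s\|_2^2$. The $\omega_s$ are uniform on the sphere and independent of the $c_s$.

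The $c_s$ are i.i.d. and centered, with $\mathbb Ec_s^2\sim N/t_c$ and $\mathbb Ec_s^4=O(\eta^4)$. By Chebyshev's inequality and (3), with probability $1-o(1)$,

$$\frac1n\sum_{s<t}c_s=o(1),\qquad \frac1n\sum_{s<t}c_s^2=\tau+o(1),\qquad \max_s|c_s|=O(\eta\ell^2).$$

Condition on such coefficients. The matrix $X=\sum_sc_s(\omega_s\omega_s^T-I/n)$ is within $o(1)$ of $\tilde S_t$ in norm. For traceless symmetric $Q$, the variance of $\omega_s^TQ\omega_s$ is $2\|Q\|_F^2/(n(n+2))$. Hence $\Gamma$ is $\big(\sum_sc_s^2/(n+2)\big)^{1/2}$ times the traceless part of a GOE matrix with off-diagonal variance $1/n$. Its norm tends to $2\sqrt\tau$ and its spectral distribution tends to $\mathrm{sc}_\tau$ [1].

Here $\sigma=O(1)$, $\sigma_*=O(n^{-1/2})$ and $\beta=O(\eta\ell^2)$, so both universality errors vanish. Resampling $\omega_s$ changes $\frac1n\operatorname{tr}\varphi(X)$ by $O(|c_s|/n)$, so its variance is $O(1/n)$ by the Efron–Stein inequality. This proves the lemma along the sequence.

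For uniformity, use Etemadi's inequality for sums of independent terms [8]:

$$\Pr\Big(\max_{j\le k}\|\tilde S_j\|\ge3x\Big)\le3\max_{j\le k}\Pr(\|\tilde S_j\|\ge x).$$

For $k=\lceil\epsilon t_c\rceil$ and $x=3\sqrt\epsilon$, the right side tends to zero by the case just proved. Thus, with probability $1-o(1)$, the process moves by at most $9\sqrt\epsilon$ from the start of each of the $O(1/\epsilon)$ blocks of length $k$. Apply the first case at the block endpoints and let $\epsilon\to0$. □

### 3.2 Exact Regret

For positive $\mu\ge2\sqrt\tau$, define

$$f(\tau,\mu)=\mu-\int\log(\mu+x)\,d\mathrm{sc}_\tau(x),\qquad \phi(\tau)=\min_\mu f(\tau,\mu).$$

The function $f$ is continuous, and strictly convex in $\mu$. Write $\mu=\tau m+1/m$ with $0<m\le\tau^{-1/2}$. The standard semicircle integrals are

$$\int\frac{d\mathrm{sc}_\tau(x)}{\mu+x}=m,\qquad \int\log(\mu+x)\,d\mathrm{sc}_\tau(x)=\frac{\tau m^2}2-\log m .$$

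So $\partial_\mu f=1-m$, and the minimum is attained at $m=\min(1,\tau^{-1/2})$. The minimizer and the minimum are

$$\mu^*(\tau)=\begin{cases}1+\tau,&\tau\le1,\\2\sqrt\tau,&\tau\ge1,\end{cases}\qquad \phi(\tau)=1+\frac\tau2-\psi(\tau). \tag{6}$$

We will show that $V_t$ follows $\phi(\tau_t)$, using two facts about determinants. First, eigenvalue interlacing and $r\ell=o(N)$ give

$$\frac1N\log\det X=\frac1n\log\det\tilde X+o(1)\qquad\text{for }X=A_t\text{ and }X=A_t^{-1}. \tag{7}$$

Second, for positive definite $p\times p$ matrices,

$$\langle X,Y\rangle\ge p+\log\det X+\log\det Y, \tag{8}$$

with equality when $XY=I$.

**Lemma 5.** *The spectral distribution of $\tilde A_t-\mu_tI$ is within $o_P(1)$ of $\mathrm{sc}_{\tau_t}$. There are $\mu_t'=\mu_t+o_P(1)$ with $\mu'_t>2\sqrt{\tau_t}$ and*

$$V_t\ge f(\tau_t,\mu_t')-o_P(1)\ge\phi(\tau_t)-o_P(1).$$

*If $L=0$, then also $V(A_t+sI)\ge\phi(\tau_t)-o_P(1)$, uniformly over all $s$ with $A_t+sI\succ0$.*

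*Proof.* Since $\alpha T\|B\|\to0$, Lemma 3 gives, in operator norm,

$$\tilde A_t=\mu_tI+\tilde S_t+Q_t+o_P(1),\qquad Q_t=2\alpha\sum_{s<t}\tilde W_s\succeq0 . \tag{9}$$

Here $\operatorname{tr}Q_t=O(1/\eta)=o(N)$, so Lemma 4 gives the first claim. Because $\tilde A_t\succ0$, that claim forces $\mu_t\ge2\sqrt{\tau_t}-o_P(1)$. By (9) and Lemma 3,

$$\langle U,A_t\rangle\ge\langle B,A_t\rangle\ge\gamma\mu_t-o_P(1).$$

Fix $\epsilon>0$ and put $\mu_t'=\mu_t+2\epsilon$. The function $x\mapsto\log\max(\mu_t'+x,\epsilon)$ is $1/\epsilon$-Lipschitz and dominates $\log(\mu_t+x)$. With probability $1-o(1)$, it equals $\log(\mu_t'+x)$ on the support of $\mathrm{sc}_{\tau_t}$. Together with (7), this gives

$$\frac1N\log\det A_t\le\int\log(\mu_t'+x)\,d\mathrm{sc}_{\tau_t}(x)+o_P(1).$$

Thus $V_t\ge f(\tau_t,\mu_t')-2\epsilon-o_P(1)$, and we let $\epsilon\to0$ slowly. When $L=0$, we do not need (7), and the same argument applies with $\mu_t+s$ in place of $\mu_t$. □

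The reverse inequality is the main step, because the feedback $P_t$ is not negligible at the edge of the spectrum. We control it through a quadratic energy, which avoids tracking individual eigenvalues.

**Lemma 6.** *$\operatorname{avg}\big(V_t-\phi(\tau_t)\big)\le o_P(1)$.*

*Proof.* Let $J_t=\mu_t^2+\frac12\|P_t\|_F^2$. Expanding the squares,

$$J_{t+1}-J_t=2\alpha\langle\Delta_t,\mu_tI+P_t\rangle+\alpha^2\mathcal E_t .$$

Since $J_0=\gamma^2$, $J_T\ge0$ and $\alpha T\to\infty$, we obtain

$$\operatorname{avg}\langle\Delta_t,A_t-S_t-M_t\rangle\ge-o(1). \tag{10}$$

We evaluate the three terms. By the definition of $A_t$, we have $\langle\Delta_t,A_t\rangle=\gamma-\langle U,A_t\rangle$. Since $\Delta_t$ has bounded trace norm, $\langle\Delta_t,M_t\rangle=o_P(1)$. With $\Pi$ the projection onto the range of $L$,

$$\langle\Delta_t,S_t\rangle=\langle\tilde W_t,\tilde S_t\rangle-\langle B,S_t\rangle+O(\|\Delta_t\|_F\|S_t\Pi\|_F).$$

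The summands of $S_t$ are independent and centered, so $\mathbb E\|S_t\Pi\|_F^2=O(\alpha^2TNr)=O(r)$. By Cauchy–Schwarz and Lemma 2, the last term has average $O_P(\sqrt{r\eta\ell})=o_P(1)$. Hence (10) becomes

$$\operatorname{avg}\big(\langle U,A_t\rangle+\langle\tilde W_t,\tilde S_t\rangle\big)\le\gamma+o_P(1). \tag{11}$$

Fix $\epsilon>0$ and put $\theta_t=\mu^*(\tau_t)+\epsilon$. By Lemma 4, with probability $1-o(1)$ we have $Y_t=\theta_tI+\tilde S_t\succeq\frac\epsilon2I$ for all $t$. Apply (8) to $Y_t$ and $\frac N\gamma\tilde W_t$, the compression of $A_t^{-1}$. Using (7) and Lemma 4,

$$\frac1\gamma\langle\tilde W_t,\tilde S_t\rangle+\theta_t\frac{\operatorname{tr}\tilde W_t}\gamma\ \ge\ 1-\frac1N\log\det A_t+\theta_t-f(\tau_t,\theta_t)-o_P(1).$$

Moreover,

$$|\operatorname{tr}\tilde W_t-\gamma|=|\delta_t-\langle\Pi,\Delta_t\rangle|\le(1+\sqrt r)\sqrt{\mathcal E_t},$$

and this has average $o_P(1)$. Substituting into (11) gives $\operatorname{avg}\big(V_t-f(\tau_t,\theta_t)\big)\le o_P(1)$. Since $\partial_\mu f\le1$, we have $f(\tau_t,\theta_t)\le\phi(\tau_t)+\epsilon$. Let $\epsilon\to0$. □

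The two bounds now determine the regret.

**Theorem 2.** *Assume (5) and fix $0<\underline\tau<\bar\tau$. Uniformly for $\underline\tau t_c\le t\le T$, Algorithm 2 satisfies $V_t=\phi(\tau_t)+o_P(1)$ and*

$$R_t=\frac N{2\eta}\Big(a+b\,\tau_t+\psi(\tau_t)+o_P(1)\Big).$$

*Proof.* Lemmas 5 and 6 imply $\operatorname{avg}|V_t-\phi(\tau_t)|=o_P(1)$. Since $R_t$ is nondecreasing, Lemma 2 gives

$$V_t\le V_s+\big(b+\tfrac12\big)(\tau_t-\tau_s)+o_P(1)\qquad(s\le t).$$

Fix $\epsilon<\underline\tau$ and average over the $\lfloor\epsilon t_c\rfloor$ trials $s$ preceding $t$. As $\phi$ is nondecreasing, we get $V_t\le\phi(\tau_t)+O(\epsilon)+o_P(1)$. Let $\epsilon\to0$. Lemma 5 supplies the matching lower bound. The formula for $R_t$ follows from Lemma 2 and (6). □

The term $a$ is the cost of leaving the initial matrix, and $b\tau$ is a steady noise cost that vanishes when $L=0$. The term $\psi$ is not analytic at the critical time: $\psi(\tau)\sim(\tau-1)^3/24$ as $\tau\downarrow1$.

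### 3.3 The Learned Matrix

Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $W_t$.

**Theorem 3.** *Assume (5). Parts (a) and (b) hold uniformly for $\underline\tau t_c\le t\le T$.*

*(a) The spectral distribution of $\frac\gamma NW_t^{-1}$ is within Lévy distance $o_P(1)$ of $\mathrm{sc}_{\tau_t}$ shifted by $\mu^*(\tau_t)$.*

*(b) If $\tau_t\le1-\epsilon$ for a fixed $\epsilon>0$, then $N\lambda_{r+1}=\gamma(1-\sqrt{\tau_t})^{-2}+o_P(1)$.*

*(c) There is a deterministic $k=o(N)$ such that*

$$\operatorname{avg}\Big|\sum_{r<i\le k}\lambda_i-\gamma\big(1-\sqrt{t_c/t}\big)_+\Big|=o_P(1).$$

*Proof.* By Lemma 5 and Theorem 2, $f(\tau_t,\mu_t')\le\phi(\tau_t)+o_P(1)$. Continuity and strict convexity give $\mu_t=\mu^*(\tau_t)+o_P(1)$. Part (a) follows from Lemma 5 and interlacing.

For (b), equation (9) and Lemma 4 give $\tilde A_t\succeq\big((1-\sqrt{\tau_t})^2-o_P(1)\big)I$. By interlacing, this bounds the $(r+1)$-th smallest eigenvalue of $A_t$ from below. Part (a) gives the matching upper bound, since $r=o(N)$.

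For (c), let $x_\tau(p)$ be the quantile function of the law in (a). For fixed $\epsilon>0$, the values $x_\tau(\epsilon)$ are bounded away from zero on $[\underline\tau,\bar\tau]$. So (a) gives

$$\sum_{i>\epsilon N}\lambda_i=\gamma\int_\epsilon^1\frac{dp}{x_{\tau_t}(p)}+o_P(1).$$

As $\epsilon\downarrow0$, the integral increases to $\min(1,\tau_t^{-1/2})$, uniformly by Dini's theorem. Let $\epsilon$ and $\underline\tau$ tend to zero slowly enough, with $k=\lfloor\epsilon N\rfloor\ge r$. Since the trace is bounded, the trials with $\tau_t<\underline\tau$ are negligible. Thus $\sum_{i>k}\lambda_i$ differs from $\gamma\min(1,\tau_t^{-1/2})$ by $o_P(1)$ on average.

Finally, the triangle inequality for the Ky Fan $r$-norm gives

$$\Big|\sum_{i>r}\lambda_i-\gamma\Big|\le|\delta_t|+\sqrt r\|\Delta_t\|_F+r\|B\|.$$

The right side has average $o_P(1)$ by Lemma 2 and (5). Subtracting the two estimates proves (c). □

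If $\|B\|=O(1/N)$, the corresponding sum of eigenvalues of $U$ is $o(1)$. The condensate in (c) is then entirely spurious. The next theorem shows that its effective rank can be far smaller than $k$.

**Theorem 4.** *Assume (5) with $L=0$, and fix $1\le\tau'<\tau''\le\bar\tau$. With sums over $\tau't_c\le t<\tau''t_c$,*

$$\frac16-o_P(1)\le\frac{\sum\operatorname{tr}W_t^2}{\sum\mathcal E_t}\le\frac12+o_P(1).$$

*Proof.* The denominator has order $N/\eta$ by Theorem 2. Since $\|U\|=o(\eta)$, we have $\operatorname{tr}W_t^2=\|\Delta_t\|_F^2+o(\eta)$. The upper bound follows from $\mathcal E_t\ge2\|\Delta_t\|_F^2$.

For the lower bound we must control $\delta_t^2$. We use a potential with a moving shift, in the spirit of the barrier method [4]. Let $\bar V_t=\min_sV(A_t+sI)$. By Lemma 5 and Theorem 2, $\bar V_t=V_t+o_P(1)$ in our range. By (8),

$$N\bar V_t=\max_{G\succ0,\ \operatorname{tr}G=\gamma}\Big(N+\langle U-G,W_t^{-1}\rangle+\log\det(NG/\gamma)\Big). \tag{12}$$

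The maximizer is $G=G_t=\frac\gamma N(A_t+sI)^{-1}$, with the minimizing $s$. The difference $G-W_t$ is semidefinite with trace $-\delta_t$, so

$$\|G-U\|_F\le\|\Delta_t\|_F+|\delta_t|. \tag{13}$$

Let $Z$ be the component of $G^{1/2}z_tz_t^TG^{1/2}$ orthogonal to $G$. Then

$$\|Z\|_F^2=(z_t^TGz_t)^2-\frac{(z_t^TG^2z_t)^2}{\operatorname{tr}G^2}.$$

By (3), with probability $1-o(1)$ we have $\|Z\|_F=O(\ell^2)$ on all trials. The matrix $G^{1/2}(I-2\eta e_tZ)G^{1/2}$ is then feasible in (12) at time $t+1$. Since $W_t^{-1}-G^{-1}$ is a multiple of $I$,

$$\begin{aligned}N(\bar V_{t+1}-\bar V_t)&\ge2\eta e_t\operatorname{tr}Z+\log\det(I-2\eta e_tZ)+2\eta e_tz_t^T(U-G)z_t+4\eta^2e_t^2\|Z\|_F^2\\&=2\eta e_tz_t^T(U-G)z_t+2\eta^2e_t^2\|Z\|_F^2+O(\eta^3\ell^{12}).\end{aligned}$$

By (13), $\|G-U\|_F=O(\sqrt{\mathcal E_t})$ and $\operatorname{tr}G^2=O(\mathcal E_t+\eta)$. So the two main terms have conditional mean

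$$-4\eta\langle\Delta_t,G-U\rangle+2\eta^2\big(\nu^2\kappa_4+O(\sqrt{\mathcal E_t}+\eta)\big).$$

Sum over $t$, apply (4), and compare with Lemma 2. This gives

$$\sum\mathcal E_t\le2\sum\langle\Delta_t,G_t-U\rangle+o_P(N/\eta).$$

By (13) again,

$$2\langle\Delta_t,G_t-U\rangle\le4\|\Delta_t\|_F^2+\tfrac12\delta_t^2=3\|\Delta_t\|_F^2+\tfrac12\mathcal E_t.$$

Hence $\sum\mathcal E_t\le6\sum\|\Delta_t\|_F^2+o_P(N/\eta)$. □

We may take $k\eta\to\infty$ in Theorem 3. The eigenvalues beyond the $k$-th then contribute only $o(\eta)$ to $\operatorname{tr}W_t^2$. For $L=0$, the limiting regret curve has slope $\eta\nu^2\gamma^4(1-\tau^{-1/2})^2$ per trial at $\tau>1$.

Define the effective rank of the condensate as its squared trace divided by its mean squared Frobenius norm, over a short window around $\tau$. Theorems 3 and 4 place it asymptotically between $2/(\eta\nu^2\gamma^2)$ and $6/(\eta\nu^2\gamma^2)$. At our largest learning rates, this is polylogarithmic in $N$.

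## 4 Application: Online Metric Learning

In online metric learning [7, 10], $z_t$ is the difference of two points, $y_t$ is their reported squared distance, and $W_t$ is the current Mahalanobis matrix. Suppose the differences are independent centered Gaussians with covariance $C\succ0$, and start from $W_0=C^{-1}/N$. The substitution $z\mapsto C^{-1/2}z$, $W\mapsto C^{1/2}WC^{1/2}$ preserves the update and the predictions. Section 3 therefore applies, with target $C^{1/2}UC^{1/2}$.

The leading eigenvectors of a learned metric are commonly used for dimension reduction [3]. One might hope that tuning the learning rate keeps them free of spurious directions. We can say exactly when it does.

**Corollary 1.** *Given a horizon $T$, write the learning rates of order $\sqrt{N/T}$ as $\eta=\sqrt{\tau N/(4\nu^2\gamma^2\kappa_2T)}$ with $\tau>0$ fixed. Suppose they satisfy our assumptions, and that $a$ and $b$ have limits, denoted by the same letters, with $a>0$. Then*

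$$\frac{R_T}{\nu\gamma\sqrt{\kappa_2NT}}\to\frac{a+b\tau+\psi(\tau)}{\sqrt\tau}$$

*in probability. The limit is minimized at the unique solution of*

$$b\tau+\tfrac12(\tau-1-\log\tau)\mathbf 1_{\{\tau>1\}}=a. \tag{14}$$

*The best rate in this family passes the transition before the horizon if and only if $a>b$.*

*Proof.* With this rate $T=\tau t_c$, so the limit is given by Theorem 2. Its derivative has the sign of $b\tau-a+2\tau\psi'(\tau)-\psi(\tau)$. For $\tau>1$ we have $\psi'(\tau)=\frac12(1-\tau^{-1/2})^2$, and hence $2\tau\psi'-\psi=\frac12(\tau-1-\log\tau)$. The left side of (14) rises continuously from $0$ to infinity, strictly once it is positive, and equals $b$ at $\tau=1$. □

For $U=\gamma I/N$, the assumptions hold whenever $N\log^{27}N\le T=o(N^3)$. Here $b\to0$, so every $\gamma\ne1$ puts the best rate beyond the transition.

For example, let the target be twice the initial matrix. Then (14) gives $\tau\approx2.55$. Near the end of the best-tuned run, about 37% of the trace of the learned metric lies on $o(N)$ directions, although the target treats all directions alike.

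## 5 Conclusion

We determined the high-dimensional regret of the matrix Burg gradient algorithm under multiplicative noise. We showed that the learned matrix condenses at an explicit time, and that tuning the learning rate can force this to happen. The robustness of the vector algorithm therefore carries over to the bulk of the matrix spectrum only until $t_c$.

Our analysis assumes Gaussian instances, and it excludes targets with substantial trace on eigenvalues of order $\eta$. The mass of the condensate is identified on all but a vanishing fraction of the trials, and its effective rank only within a factor of three. Removing these restrictions, and finding the law of the individual condensed eigenvalues, remain open.

## References

[1] G. W. Anderson, A. Guionnet, and O. Zeitouni, *An Introduction to Random Matrices*, Cambridge Univ. Press, 2010.

[2] N. Azizan and B. Hassibi, *A stochastic interpretation of stochastic mirror descent: risk-sensitive optimality*, arXiv:1904.01855, 2019.

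[3] A. Bellet, A. Habrard, and M. Sebban, *A survey on metric learning for feature vectors and structured data*, arXiv:1306.6709, 2013.

[4] J. Batson, D. A. Spielman, and N. Srivastava, *Twice-Ramanujan sparsifiers*, SIAM J. Comput., 41 (2012).

[5] T. Brailovskaya and R. van Handel, *Universality and sharp matrix concentration inequalities*, Geom. Funct. Anal., 34 (2024); arXiv:2201.05142.

[6] F. Chen, D. Kunin, A. Yamamura, and S. Ganguli, *Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks*, arXiv:2306.04251, 2023.

[7] J. Davis, B. Kulis, P. Jain, S. Sra, and I. S. Dhillon, *Information-theoretic metric learning*, in ICML, 2007.

[8] N. Etemadi, *On some classical results in probability theory*, Sankhyā Ser. A, 47 (1985).

[9] B. García Malaxechebarría, C. Paquette, M. Fazel, and D. Drusvyatskiy, *High-dimensional limit of SGD for diagonal linear networks*, arXiv:2605.17177, 2026.

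[10] P. Jain, B. Kulis, and I. Dhillon, *Online linear regression using Burg entropy*, Tech. Report TR-07-08, University of Texas at Austin, 2007.

[11] P. Jain, B. Kulis, I. S. Dhillon, and K. Grauman, *Online metric learning and fast similarity search*, in NIPS, 2008.

[12] J. M. Kosterlitz, D. J. Thouless, and R. C. Jones, *Spherical model of a spin-glass*, Phys. Rev. Lett., 36 (1976).

[13] S. Martin, G. Biroli, and F. Bach, *High-dimensional analysis of gradient flow for extensive-width quadratic neural networks*, arXiv:2601.10483, 2026.

[14] J. A. Tropp, *Freedman's inequality for matrix martingales*, Electron. Commun. Probab., 16 (2011).

[15] A. Varre, M. Sagitova, and N. Flammarion, *SGD vs GD: rank deficiency in linear networks*, in NeurIPS, 2024.
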